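\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\rk}{rank}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Storage versus communication for linear node repair on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the nodes of a storage system are joined by a graph, the data for repairing a failed node travels along a tree and can be combined on the way. Earlier work measured the resulting savings for codes designed for the complete graph. We ask which codes are best once these savings are counted. We consider linear exact-repair $(n,k,d)$ regenerating codes whose repair equations do not depend on how the nodes are placed in the graph.

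For $k=d$ we find the {\em optimal tradeoff between storage and communication on every tree}, with arbitrary prices on the edges. Every such code is matched or beaten, on all trees at once, by a single space-sharing combination of determinant codes. For all $k\le d$ we find the {\em optimal tradeoff between storage and link capacity} on every tree that has a branch of at least $d-k+1$ helpers. It is attained by subcodes of determinant codes together with MDS codes. For $d>k$, Moulin codes, which are optimal among linear codes on the complete graph, turn out to be strictly suboptimal on such a tree at all but at most two of their interior corner points.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regenerating code \cite{Dimakis10} spreads a file of $M$ symbols of a finite field $F$ over $n$ storage nodes, $l$ symbols per node. For given $1\le k\le d\le n-1$ it supports two operations:
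\begin{itemize}
\item ({\em Data retrieval}) Any $k$ nodes together determine the file.
\item ({\em Repair}) A failed node can be rebuilt from data supplied by any $d$ other nodes, called the helpers.
\end{itemize}
In the classical model each helper has a direct link to the failed node and sends $\beta$ symbols over it. The parameters then obey the cutset bound
\begin{equation}\label{eq:cutset}
M\le\sum_{i=0}^{k-1}\min\{l,(d-i)\beta\},
\end{equation}
which describes a tradeoff with minimum storage (MSR) codes at one end and minimum bandwidth (MBR) codes at the other.

We deal only with exact repair, for which \eqref{eq:cutset} is in general not tight \cite{Tian14}. For $k=d$ the correct bound for linear codes was found in \cite{PK15,EMT15,Duursma19}. It is attained by layered codes \cite{Layered15} if $n=d+1$ and by determinant codes \cite{EM16,EM19} for every $n$, and Tian \cite{Tian26a} recently extended it to nonlinear codes. For $d>k$, cascade codes \cite{EM20} and Moulin codes \cite{DLW21} have identical parameters, and Tian \cite{Tian26b} proved that these parameters are optimal among linear codes.

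Patra and Barg \cite{PB1} placed the nodes on the vertices of a graph. The repair data then reaches the failed node along a tree, and a helper can combine what it receives before passing it on. They call this {\em intermediate processing} (IP), and they found its optimal use for MSR codes. In \cite{PB2} they turned to the interior points of the tradeoff. They gave IP procedures for determinant, cascade and Moulin codes in which no group of helpers sends more than $l$ symbols, and they proved lower bounds, which these procedures do not meet. Nonuniform download on graphs is studied in \cite{PB3}. Groups of helpers that combine their data also appear in rack-aware storage \cite{Hou19}, but there the groups are fixed before the code is designed.

The analysis in \cite{PB2} starts from a code built for the complete graph and asks how well it can be run on another graph. Here we turn the question around. {\em Given the node size, the file size and the repair tree, what is the least communication over all codes, and which codes attain it?} The classical tradeoff does not answer this. It concerns what single helpers send, whereas on a tree one pays for what groups of helpers send after combining their data. A code can be worse by the first measure and better by the second, and we will see that this happens.

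We work in the setting of the IP procedures of \cite{PB1,PB2}. The code is linear, it comes with one repair equation for each failed node and helper set, and the network evaluates this equation along the tree. The equation is chosen without knowing where the nodes will be placed, and the cost is taken on average or in the worst case over the placements. In this setting we prove the following.
\begin{enumerate}
\item For $k=d$, determinant codes and their combinations are optimal on every tree with any edge prices (Theorems~\ref{thm:kd} and~\ref{thm:kdopt}). The star gives back the bound of \cite{PK15,EMT15,Duursma19}. In the example of \cite{PB2} with $n=7$, $k=d=6$, $l=20$, $M=105$, the known bounds for one particular code were $60$ and $80$ symbols. The optimum over all linear codes is $78$.
\item For all $k\le d$, we determine the least link capacity on every tree that has a branch of at least $d-k+1$ helpers (Theorem~\ref{thm:capacity}). This is the group size at which IP starts to save bandwidth for MSR codes.
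\item For $d>k$, the optimal codes on such a tree are not the classical ones. All but at most two of the interior Moulin codes need strictly more capacity than the optimum, whatever repair protocol they use (Theorem~\ref{thm:moulin}).
\end{enumerate}
For the total bandwidth with $d>k$ our result is partial. We prove a lower bound under a unimodality condition on the tree, and it is tight only in the cases listed in Corollary~\ref{cor:total}.

As in \cite{PK15,Duursma19}, the converse proofs take place in the dual code. We attach to a family of subspaces the degrees of a minimal basis, in the sense of Forney \cite{Forney75}, of a module of interpolating polynomials. The same information is carried by the Vandermonde ranks that Tian \cite{Tian26b} uses for the classical problem, and his deletion inequality is a close relative of our Lemma~\ref{lem:main}(a). He applies these ranks to the packets sent by one helper. We apply them to spaces of parity checks and follow the degrees through repeated intersections, which gives access to groups of helpers of every size.

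Sec.~\ref{sec:bounds} sets up the model and proves the lower bounds. In Sec.~\ref{sec:det} we match them with determinant codes and their subcodes, and in Sec.~\ref{sec:moulin} we compare the result with Moulin codes.

\section{Bounds on the Repair Bandwidth}\label{sec:bounds}

\subsection{Repair rules and their cost}\label{sec:model}

A {\em linear $(n,k,d)$ code} is a subspace $\cC\subset(F^l)^n$ of dimension $M$ whose projection on any $k$ nodes is injective, together with a {\em repair rule}. The rule assigns to each node $f$ and each $d$-set $D\subset[n]\setminus\{f\}$ matrices $\Gamma_h=\Gamma_h^{f,D}\in F^{l\times l}$, $h\in D$, such that
\begin{equation}\label{eq:rule}
C_f=\sum_{h\in D}\Gamma_hC_h\qquad\text{for all }(C_1,\dots,C_n)\in\cC.
\end{equation}
For $E\subset D$ let $b(E)=b^{f,D}(E)$ be the rank of the block matrix $[\Gamma_h]_{h\in E}$. For a single helper this is the usual repair bandwidth. We write $\bar b_e$ for the average of $b^{f,D}(E)$ over all $f$, $D$ and $E$ with $|E|=e$, and we put $r=d-k+1$.

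A {\em repair tree} $T$ has a root and $d$ other vertices. For a vertex $v$ other than the root, $T_v$ denotes the set formed by $v$ and its descendants. It is a {\em branch} if $v$ is adjacent to the root. A {\em placement} puts a node $f$ at the root and the nodes of a helper set $D$ at the other vertices. The task of the network is to evaluate the linear map on the right of \eqref{eq:rule}.

\begin{lemma}\label{lem:ip}
This map can be evaluated at the root by sending $b(T_v)$ symbols from every vertex $v$ to its parent. In any protocol that evaluates it on all inputs, the communication on that edge takes at least $|F|^{b(T_v)}$ different values.
\end{lemma}
\begin{proof}
Vertex $v$ adds $\Gamma_vC_v$ to the sums received from its children. The result $\sum_{h\in T_v}\Gamma_hC_h$ lies in a known subspace of dimension $b(T_v)$, and $v$ sends its coordinates in a basis of this subspace. Conversely, set the inputs outside $T_v$ to zero. The output then takes $|F|^{b(T_v)}$ values and is determined by the communication on the edge.
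\end{proof}

The quantity $b(E)$ agrees with the one studied in \cite[Sec.~II]{PB2} whenever the vectors $\Gamma_hC_h$ are independent and uniform on the column spaces of the $\Gamma_h$. In that case $b(E)$ is the entropy of $C_f$ given the data of $D\setminus E$, so it is the least entropy of a message that can replace the data of $E$. In general, another map that agrees with \eqref{eq:rule} on $\cC$ is another repair rule. The designer is free to choose it, but the choice may not depend on the placement.

We use two measures of cost. The {\em link capacity} $\beta$ is the largest value of $b(T_v)$ over all vertices and placements. For the star it is the classical $\beta$. Next, let a symbol sent from $v$ to its parent have price $c_v\ge0$. The {\em total bandwidth} $\gamma$ is the average of $\sum_vc_vb(T_v)$ over all placements, so that
\begin{equation}\label{eq:gamma}
\gamma=\sum_{e=1}^dw_e\bar b_e,\qquad\text{where } w_e=\sum_{v:\,|T_v|=e}c_v.
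\end{equation}
A lower bound on $\gamma$ is also a lower bound for the worst placement. If the failed vertex ranges over a graph and has its own tree each time, the average cost has the same form, with averaged weights $w_e$.

The bounds will be stated in terms of the numbers
\begin{equation}\label{eq:param}
l_m=\binom dm,\qquad M_m=k\binom dm-\binom k{m+1},\qquad b_{m,e}=\binom dm-\binom{d-e}m,\qquad \gamma_m=\sum_{e=1}^dw_eb_{m,e},
\end{equation}
where $0\le m\le k$. We use the convention that $\binom ab=0$ for $b<0$ and for $b>a$.

\subsection{Interpolation degrees of a subspace}\label{sec:degrees}

Let $A_1,\dots,A_N$ be subspaces of a finite-dimensional $F$-space $Z$, and let $x_1,\dots,x_N\in F$ be distinct. For a subspace $Y\subset Z$ consider the set of polynomials with coefficients in $Y$
$$
\cM(Y)=\{y(x)\in Y[x]:\ y(x_i)\in A_i\text{ for all }i\in[N]\}.
$$
It is closed under addition and under multiplication by elements of $F[x]$. Let $L_t(Y)\subset Y$ be the space of coefficients of $x^t$ in the members of $\cM(Y)$ of degree at most $t$. Then
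$$
0=L_{-1}(Y)\subset L_0(Y)\subset\dots\subset L_N(Y)=Y,
$$
where the last equality holds because $y\prod_i(x-x_i)\in\cM(Y)$ for all $y\in Y$. Put $\mu_s(Y)=\dim L_s(Y)-\dim L_{s-1}(Y)$, and for a function $\varphi$ on $\{0,\dots,N\}$ write
$$
\varphi[Y]=\sum_{s=0}^N\varphi(s)\mu_s(Y).
$$
If all the $A_i$ are coordinate subspaces of $Z$, then $\mu_s(Z)$ counts the basis vectors that lie outside exactly $s$ of them. The next two lemmas show that much of this counting survives for arbitrary subspaces.

\begin{lemma}\label{lem:sum}
We have $\sum_s\mu_s(Y)=\dim Y$ and
$$
\sum_s(N-s)\mu_s(Y)=\sum_{t=0}^{N-1}\dim L_t(Y)=\sum_{i=1}^N\dim(Y\cap A_i).
$$
\end{lemma}
\begin{proof}
Only the last equality needs a proof. The members of $\cM(Y)$ of degree less than $N$ form a space of dimension $\sum_{t<N}\dim L_t(Y)$. By Lagrange interpolation, evaluation at $x_1,\dots,x_N$ maps this space bijectively onto $\prod_i(Y\cap A_i)$.
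\end{proof}

\begin{lemma}\label{lem:main}
Let $\varphi$ be nonnegative and nonincreasing, and let $B_1,\dots,B_N\subset Z$ be subspaces such that $A_i\cap B_i=0$ for all $i$. Then for every subspace $Y\subset Z$,
$$
\text{\rm(a)}\ \ \sum_{i=1}^N\varphi[Y\cap B_i]\le\sum_s s\,\varphi(s)\mu_s(Y),\qquad
\text{\rm(b)}\ \ \sum_{i=1}^N\varphi[Y\cap A_i]\le\sum_s(N-s)\varphi(s)\mu_s(Y).
$$
\end{lemma}
\begin{proof}
The function $\varphi$ is a nonnegative combination of indicators of intervals $\{0,\dots,t\}$. We may therefore assume that $\varphi$ is such an indicator, in which case $\varphi[Y']=\dim L_t(Y')$ for every subspace $Y'$. Let $L=L_t(Y)$ and $\rho=\dim L$.

(a) Choose $\rho$ members of $\cM(Y)$, exactly $\mu_s(Y)$ of them of degree $s$ for each $s\le t$, whose leading coefficients form a basis of $L$. Take them as the columns of a polynomial matrix $\Theta(x)$. The leading coefficients of the columns of degree at most $s$ span $L_s(Y)$. Hence, by repeated cancellation of leading terms, every member of $\cM(Y)$ of degree at most $t$ has the form $\Theta(x)c(x)$ with $c(x)\in F[x]^\rho$.

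Fix $i$, let $a_i=\dim L_t(Y\cap B_i)$, and let $\pi:Z\to Z/B_i$ be the quotient map. The set $\cM(Y\cap B_i)$ contains $a_i$ polynomials of degree $t$ with independent leading coefficients. They are independent over $F(x)$, they have the form $\Theta c$, and $\pi$ annihilates them. Thus $\pi\Theta(x)$ has rank at most $\rho-a_i$ over $F(x)$, and so $\rk\pi\Theta(x_i)\le\rho-a_i$. The columns of $\Theta(x_i)$ lie in $A_i$, on which $\pi$ is injective. Therefore
$$
\rk\Theta(x_i)\le\rho-a_i.
$$
Now take a linear map $\theta:Z\to F^\rho$ that is bijective on $L$. The polynomial $\det\theta\Theta(x)$ is nonzero and has degree $\sum_{s\le t}s\mu_s(Y)$. By the rank bound, it has a zero of multiplicity at least $a_i$ at $x_i$. Hence $\sum_ia_i\le\sum_{s\le t}s\mu_s(Y)$.

(b) We have $L_t(Y\cap A_i)\subset L\cap A_i$ and $L_s(L)\subset L_s(Y)\cap L=L_{\min(s,t)}(Y)$. Applying Lemma~\ref{lem:sum} to $L$, we obtain
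$$
\sum_i\dim L_t(Y\cap A_i)\le\sum_{s=0}^{N-1}\dim L_s(L)\le\sum_{s=0}^{N-1}\dim L_{\min(s,t)}(Y)=\sum_{s\le t}(N-s)\mu_s(Y).\qedhere
$$
\end{proof}

To apply these lemmas to a code, put $N=d+1$ and puncture $\cC$ to some $N$ nodes, numbered $1,\dots,N$. The dimension is still $M$, and each of these nodes is repaired from the other $d$. We may assume that $|F|\ge N$, since extending the field changes no rank. Let $Z\subset(F^l)^N$ be the dual of the punctured code, so that $\dim Z=Nl-M$.

Let $K_i\subset Z$ be the space of parity checks that vanish at node $i$, and let $K_E=\bigcap_{i\in E}K_i$, with $K_\emptyset=Z$. For a row vector $y\in F^l$, equation \eqref{eq:rule} gives a check with component $y$ at $f$ and component $-y\Gamma_h$ at each $h\ne f$. These checks form a subspace $P_f\subset Z$ of dimension $l$, and
\begin{equation}\label{eq:dual}
P_f\oplus K_f=Z,\qquad \dim(P_f\cap K_E)=l-b(E)\quad(f\notin E).
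\end{equation}
Moreover, $\dim K_E=kl-M$ if $|E|=r$, because $K_E$ is then the dual of the projection of $\cC$ on $k$ nodes.

Each of the two theorems below asserts that a certain linear system has a nonnegative solution. It suffices to prove this for the punctured code and to average the solutions over all choices of the $N$ nodes. In the proofs we therefore take $n=N$, and we write $z_e=l-\bar b_e$ for $0\le e\le d$, so that $z_0=l$.

\subsection{Lower bound for $k=d$}

\begin{theorem}\label{thm:kd}
For every linear $(n,d,d)$ code there are rational numbers $\lambda_0,\dots,\lambda_d\ge0$ such that
$$
l=\sum_m\lambda_ml_m,\qquad M=\sum_m\lambda_mM_m,\qquad \bar b_e\ge\sum_m\lambda_mb_{m,e}\quad\text{for all }e=1,\dots,d.
$$
\end{theorem}
\begin{proof}
We use Sec.~\ref{sec:degrees} with $A_i=K_i$ and $B_i=P_i$. Define
$$
\lambda_m=\mu_{m+1}(Z)\Big/\binom N{m+1},\qquad 0\le m\le d.
$$
Note that $\mu_0(Z)=\dim\bigcap_iK_i=0$. Each $K_i$ has codimension $l$, so Lemma~\ref{lem:sum} gives $\sum_ss\mu_s(Z)=Nl$ and $\sum_s\mu_s(Z)=Nl-M$. Since $(m+1)\binom N{m+1}=N\binom dm$, the first equality says that $l=\sum_m\lambda_ml_m$. The second one then gives
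$$
M=\sum_m\lambda_m\Big[N\binom dm-\binom N{m+1}\Big]=\sum_m\lambda_mM_m.
$$

Fix $e$ and a subspace $Y\subset Z$. For $0\le i\le e$ the function $\varphi_i(s)=\prod_{a=i}^{e-1}\max\{N-s-a,0\}$ is nonnegative and nonincreasing. Let $|E|=i<e$, and apply Lemma~\ref{lem:main}(b) to the space $Y\cap K_E$ and the function $\varphi_{i+1}$. Each of the $i$ terms on the left indexed by an element of $E$ equals $\varphi_{i+1}[Y\cap K_E]$. Moving these terms to the right, we get
$$
\sum_{h\notin E}\varphi_{i+1}[Y\cap K_{E\cup\{h\}}]\le\sum_s(N-s-i)\varphi_{i+1}(s)\mu_s(Y\cap K_E)\le\varphi_i[Y\cap K_E].
$$
We chain these inequalities for $i=0,\dots,e-1$. Every $e$-set arises in $e!$ orders, and we have $\varphi_e=1$ and $\varphi_0(s)=e!\binom{N-s}e$. Hence
$$
\sum_{|E|=e}\dim(Y\cap K_E)\le\sum_s\binom{N-s}e\mu_s(Y).
$$
Now put $Y=P_f$ and sum on $f$. Using \eqref{eq:dual} on the left and Lemma~\ref{lem:main}(a) on the right, we find
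$$
N\binom dez_e\le\sum_ss\binom{N-s}e\mu_s(Z)=N\sum_m\lambda_m\binom dm\binom{d-m}e.
$$
As $\binom dm\binom{d-m}e=\binom de\binom{d-e}m$, this says that $z_e\le\sum_m\lambda_m\binom{d-e}m$. Subtracting from $l=\sum_m\lambda_ml_m$ completes the proof.
\end{proof}

The numbers $\lambda_m$ do not depend on $e$. This is what makes the theorem apply to all trees at once.

\subsection{Lower bound for all $k\le d$}

If $d>k$, the data retrieval property enters through the dimension of $K_E$ for $|E|=r$. To make use of it we exchange the roles of the two families of subspaces. Call the weights {\em unimodal from $r$} if $w_r\le\dots\le w_c\ge\dots\ge w_d$ for some $c\in\{r,\dots,d\}$. No condition other than nonnegativity is placed on $w_1,\dots,w_{r-1}$.

\begin{theorem}\label{thm:general}
Let the weights $w_e\ge0$ be unimodal from $r$. For every linear $(n,k,d)$ code there are numbers $\lambda_0,\dots,\lambda_{k-1},\lambda_*\ge0$ such that
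\begin{equation}\label{eq:general}
l=\lambda_*+\sum_{m=0}^{k-1}\lambda_ml_m,\qquad
M\le k\lambda_*+\sum_{m=0}^{k-1}\lambda_mM_m,\qquad
\gamma\ge\lambda_*\sum_{e=r}^dw_e+\sum_{m=0}^{k-1}\lambda_m\gamma_m.
\end{equation}
\end{theorem}

We begin with an elementary lemma. For $0\le e\le d$ and $0\le j\le N-e$ put $p_e(j)=j/(N-e)$. For $e\ge r$ also put
$$
g_e(j)=\sum_{a=e}^dw_a\binom{d-a}{j-1}\Big/\binom{N-e}j,\qquad \hat g_e(j)=\max_{0\le i\le j}g_e(i).
$$
Then $g_e(0)=0$, $g_e(N-e)=w_e$, and for $e<d$ and $j<N-e$,
\begin{equation}\label{eq:rec}
g_e(j)=w_ep_e(j)+(1-p_e(j))g_{e+1}(j).
\end{equation}
In particular, every value of $g_e$ is a convex combination of $0,w_e,\dots,w_d$. Below, a product with the factor $1-p_e$ is understood to be zero at $j=N-e$.

\begin{lemma}\label{lem:unimodal}
If the weights are unimodal from $r$, then $w_ep_e+(1-p_e)\hat g_{e+1}\le\hat g_e$ for $r\le e<d$.
\end{lemma}
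\begin{proof}
We first prove two statements by downward induction on $e$.
\begin{itemize}
\item[(i)] If $g_e\le w_e$ on $\{0,\dots,j\}$, then $g_e$ is nondecreasing on this set.
\item[(ii)] If $e<d$ and $g_{e+1}\le w_e$ on $\{0,\dots,j\}$, then $g_{e+1}$ is nondecreasing on this set.
\end{itemize}
For $e=d$ statement (i) is clear, since $g_d$ takes the values $0,w_d$. Let $e<d$. By unimodality, either $w_e\le w_{e+1}$ or $w_{e+1}\ge\dots\ge w_d$. In both cases the hypothesis of (ii) implies $g_{e+1}\le w_{e+1}$ on $\{0,\dots,j\}$, so (ii) follows from (i) for $e+1$. Next, \eqref{eq:rec} gives
$$
w_e-g_e=(1-p_e)(w_e-g_{e+1}).
$$
Under the hypothesis of (i), the second factor is nonnegative on $\{0,\dots,\min(j,N-e-1)\}$, and hence nonincreasing there by (ii). So is the product, which vanishes at $N-e$. This proves (i) for $e$.

We turn to the claim. At $j=N-e$ its left side equals $w_e=g_e(j)$. Let $j<N-e$. If $\hat g_{e+1}(j)\le w_e$, then $\hat g_{e+1}(j)=g_{e+1}(j)$ by (ii), and the left side equals $g_e(j)$. Otherwise $\hat g_{e+1}(j)=g_{e+1}(i)>w_e$ for some $i\le j$. Since $p_e(i)\le p_e(j)$, the left side is then at most $w_ep_e(i)+(1-p_e(i))g_{e+1}(i)=g_e(i)$.
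\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
This time we use Sec.~\ref{sec:degrees} with $A_i=P_i$ and $B_i=K_i$. A member of $\cM(K_E)$ vanishes at $x_i$ for each $i\in E$, so $\mu_s(K_E)=0$ for $s<|E|$. For $0\le e\le d$ and a function $\varphi$ on $\{0,\dots,N-e\}$ define
$$
\av\varphi e=\binom Ne^{-1}\sum_{|E|=e}\ \sum_{j=0}^{N-e}\varphi(j)\,\mu_{N-j}(K_E).
$$
By Lemma~\ref{lem:sum} and \eqref{eq:dual},
\begin{equation}\label{eq:means}
\av{p_e}e=z_e,\qquad \av1r=kl-M.
\end{equation}
Let $e<d$, and let $\varphi$ be nonnegative and nondecreasing on $\{0,\dots,N-e-1\}$. Extend it to $\{0,\dots,N\}$ by its last value, and apply Lemma~\ref{lem:main}(a) to $Y=K_E$ and the function $s\mapsto\varphi(N-s)$. Moving the terms with $i\in E$ to the right, we get
$$
\sum_{h\notin E}\sum_j\varphi(j)\mu_{N-j}(K_{E\cup\{h\}})\le\sum_j(N-e-j)\varphi(j)\mu_{N-j}(K_E).
$$
Averaging over the $e$-sets $E$ and dividing by $N-e$ yields
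\begin{equation}\label{eq:step}
\av\varphi{e+1}\le\av{(1-p_e)\varphi}e.
\end{equation}

{\em Groups of size at least $r$.} We claim that $\sum_{a=e}^dw_az_a\le\av{\hat g_e}e$ for $r\le e\le d$. For $e=d$ this holds because $g_d=w_dp_d$. If it holds for $e+1$, then \eqref{eq:means}, \eqref{eq:step} and Lemma~\ref{lem:unimodal} give
$$
\sum_{a=e}^dw_az_a\le\av{w_ep_e}e+\av{\hat g_{e+1}}{e+1}\le\av{w_ep_e+(1-p_e)\hat g_{e+1}}e\le\av{\hat g_e}e.
$$
Recall that $N-r=k$. For each $j\in\{0,\dots,k\}$ choose $\iota(j)\le j$ with $g_r(\iota(j))=\hat g_r(j)$, and define
$$
\lambda_m=\av{\mathbf 1\{\iota(j)=m+1\}}r\Big/\binom k{m+1},\qquad 0\le m\le k-1.
$$
Then \eqref{eq:means} and the claim for $e=r$ imply, in view of $g_r(0)=0$, that
\begin{equation}\label{eq:large}
kl-M\ge\sum_m\lambda_m\binom k{m+1},\qquad \sum_{e=r}^dw_ez_e\le\sum_m\lambda_m\sum_{e=r}^dw_e\binom{d-e}m.
\end{equation}

{\em Node size and smaller groups.} Let $e<r$, and let $\varphi$ be nonnegative and nondecreasing on $\{0,\dots,N-e\}$. Then $\varphi/(1-p_e)$ has the same two properties on $\{0,\dots,N-e-1\}$, and \eqref{eq:step} gives $\av\varphi e\ge\av{\varphi/(1-p_e)}{e+1}$. Repeating this step until the index reaches $r$, we obtain $\av\varphi e\ge\av\psi r$, where $\psi(j)=\varphi(j)\binom{N-e}j/\binom kj$ is again nonnegative and nondecreasing. Since $\iota(j)\le j$, it follows that
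\begin{equation}\label{eq:lift}
\av\varphi e\ge\av{\psi\circ\iota}r\ge\sum_m\lambda_m\binom{N-e}{m+1}\varphi(m+1).
\end{equation}
For $e=0$ and $\varphi=p_0$ this reads $l\ge\sum_m\lambda_ml_m$. Let $\lambda_*\ge0$ be the difference of the two sides. Next, for $0\le e<r$, relations \eqref{eq:means}, \eqref{eq:step} and \eqref{eq:lift} give
$$
z_e-z_{e+1}\ge\av{p_e-(1-p_e)p_{e+1}}e=\Big\langle\frac{j(j-1)}{(N-e)(N-e-1)}\Big\rangle_e\ge\sum_m\lambda_m\binom{d-e-1}{m-1}.
$$
Summing these inequalities, we find that $\bar b_e\ge\sum_m\lambda_mb_{m,e}$ for $e<r$. Together with \eqref{eq:large} and the definition of $\lambda_*$, this proves \eqref{eq:general}.
\end{proof}

\section{Optimal Codes for Intermediate Processing}\label{sec:det}

\subsection{Determinant codes and their subcodes}

We use the description of determinant codes by exterior algebra, which is the case $d=k$ of \cite{DLW21}. To lower the retrieval threshold from $d$ to $k$ we pass to a subcode, as was done for layered codes in \cite{Layered15}. The number $b_{m,e}$ has appeared before in a different role: in \cite[Thm.~2]{EM19} it is the amount that one helper sends to $e$ failed nodes.

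\begin{proposition}\label{prop:det}
Let $1\le m\le k$ and $|F|\ge\binom nk$. There is a linear $(n,k,d)$ code $\cD_m$ with node size $l_m$ and file size $M_m$ such that $b^{f,D}(E)=b_{m,|E|}$ for all $f$, $D$ and $E$. For $k=d$ it is the determinant code of mode $m$.
\end{proposition}
\begin{proof}
Let $U=F^d$, and choose $u_1,\dots,u_n\in U$ so that any $d$ of them form a basis. For $S\subset[n]$ let $u_S$ be the wedge product of the $u_h$, $h\in S$, in increasing order. The co-wedge map $\nabla:\Lambda^{m+1}U\to U\otimes\Lambda^mU$ is given by
$$
\nabla(v_0\wedge\dots\wedge v_m)=\sum_{a=0}^m(-1)^av_a\otimes(v_0\wedge\dots\wedge v_{a-1}\wedge v_{a+1}\wedge\dots\wedge v_m).
$$
Let $\Omega$ be the space of linear functionals $\phi$ on $U\otimes\Lambda^mU$ such that $\phi\circ\nabla=0$. Node $i$ stores the restriction of $\phi$ to $u_i\otimes\Lambda^mU$, which takes $l_m$ symbols.

Fix $f$ and $D$. The tensors $u_S$ with $S=\{h_1<\dots<h_m\}\subset D$ form a basis of $\Lambda^mU$, and the equation $\phi(\nabla(u_f\wedge u_S))=0$ reads
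$$
\phi(u_f\otimes u_S)=\sum_{a=1}^m(-1)^{a-1}\phi\big(u_{h_a}\otimes(u_f\wedge u_{S\setminus\{h_a\}})\big).
$$
This is the repair rule. Write the contents of node $f$ in the basis $\{u_S\}$. Then row $S$ of $\Gamma_h$ is zero unless $h\in S$. The rows with $h\in S$ are independent, because $u_f$ and the $u_i$, $i\in D\setminus\{h\}$, form a basis of $U$. Thus the column space of $[\Gamma_h]_{h\in E}$ is the coordinate subspace indexed by the sets $S$ that meet $E$, and its dimension is $b_{m,|E|}$.

Now let $J$ be a $k$-set of nodes, let $U_J$ be the span of their vectors, and choose a $d$-set $D\supset J$. With $S$ running over the $(m+1)$-subsets of $D$,
$$
\nabla\Big(\sum_Sa_Su_S\Big)=\sum_{h\in D}u_h\otimes\sum_{S\ni h}\pm a_Su_{S\setminus\{h\}}.
$$
So $\nabla$ is injective, and this tensor lies in $U_J\otimes\Lambda^mU$ if and only if $a_S=0$ for all $S\not\subset J$. Hence the $kl_m$ symbols stored in $J$ satisfy exactly $\binom k{m+1}$ independent relations. In other words, the functionals for which all these symbols vanish form a subspace $\Omega_J\subset\Omega$ of codimension $M_m$.

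A vector space over $F$ is not a union of $|F|$ or fewer proper subspaces. Adding one vector at a time, we can therefore build a subspace of $\Omega$ of dimension $M_m$ that meets every $\Omega_J$ trivially. We take it as the space of files. For $k=d$ it is all of $\Omega$.
\end{proof}

We also let $\cD_0$ be the zero code with $l=1$ and the zero repair rule, which represents unused storage. Under direct sums of codes (space sharing), the quantities $l$, $M$ and $b(E)$ add up.

For $d>k$ and $m\ge2$ we have $b_{m,r}<rb_{m,1}$. This does not contradict the lower bound $(d-k+1)\beta$ of \cite[Lemma~II.2]{PB2}, whose proof assumes equality in \eqref{eq:cutset}; see also \cite[Prop.~III.3]{PB3}.

For integers $l\ge1$ and $0\le M\le kl$, let $\gamma^*(l,M)$ be the infimum of $\gamma/\kappa$ over all positive integers $\kappa$, all finite fields, and all linear $(n,k,d)$ codes with node size $\kappa l$ and file size at least $\kappa M$. Define $\beta^*(l,M)$ from the link capacity in the same way.

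\subsection{The tradeoff for $k=d$}

\begin{theorem}\label{thm:kdopt}
Let $k=d$. For every $n>d$, every repair tree and any nonnegative edge prices,
$$
\gamma^*(l,M)=\min\Big\{\sum_{m=0}^d\lambda_m\gamma_m:\ \lambda_m\ge0,\ \sum_m\lambda_ml_m=l,\ \sum_m\lambda_mM_m\ge M\Big\}.
$$
Moreover, let $\cC$ be any linear $(n,d,d)$ code. For some $\kappa$ there is a direct sum of copies of $\cD_0,\dots,\cD_d$ with the same node size and file size as $\kappa$ copies of $\cC$, and with no larger total bandwidth or link capacity on any tree.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:kd} and \eqref{eq:gamma}. The minimum is attained at a rational point $\lambda$. Choose $\kappa$ so that all $\kappa\lambda_m$ are integers, and take the direct sum of $\kappa\lambda_m$ copies of $\cD_m$ for all $m$. For the second statement do the same with the numbers $\lambda_m$ of Theorem~\ref{thm:kd}. The resulting code has $b(E)\le\kappa\bar b_{|E|}$ for every $E$, where $\bar b_e$ refers to $\cC$.
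\end{proof}

\begin{example}\label{ex:kd}
The running example of \cite{PB2} is the binary tree of depth two, for which $d=6$, $w_1=4$ and $w_3=2$. For $k=6$ and $m=1,\dots,6$ the triples $(l_m,M_m,\gamma_m)$ are
$$
(6,21,10),\ \ (15,70,44),\ \ (20,105,78),\ \ (15,84,70),\ \ (6,35,32),\ \ (1,6,6).
$$
The polygonal line from the origin through the points $(M_m/l_m,\gamma_m/l_m)$ has the increasing slopes $\frac{10}{21},\frac{38}{35},\frac{58}{35},\frac{46}{21},\frac{20}7,4$. So each of the six codes is optimal, and in particular $\gamma^*(20,105)=78$.

The picture is different on a path with the failed node at one end and unit prices. There $\gamma_m=\sum_eb_{m,e}=M_m$ for all $m$. Hence $\gamma^*=M$, and additional storage saves nothing.
\end{example}

\subsection{Link capacity for all $k\le d$}

\begin{theorem}\label{thm:capacity}
Let $1\le k\le d<n$, and suppose that the largest branch of the repair tree has $e\ge r$ vertices. Put
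$$
m^*=\min\Big\{k-1,\ \Big\lfloor\frac{k+1}{e-r+1}\Big\rfloor-1\Big\}.
$$
Then $\beta^*(l,M)/l$, as a function of $M/l\in[0,k]$, is the convex piecewise linear function that joins the points
$$
(M_m/l_m,\ b_{m,e}/l_m),\quad m=0,1,\dots,m^*,\qquad\text{and}\qquad(k,1).
$$
It is attained by direct sums of the codes $\cD_0,\dots,\cD_{m^*}$ and an $[n,k]$ Reed--Solomon code.
\end{theorem}
\begin{proof}
The Reed--Solomon code has $l=1$, $M=k$ and link capacity at most $1$. The code $\cD_m$ has link capacity $b_{m,e}$. Hence direct sums attain the stated function.

For the converse we pass to the coordinates $\xi=k-M/l$ and $\eta=1-\beta/l$. The point $(k,1)$ becomes the origin, and $\cD_m$ becomes the point
$$
\xi_m=\binom k{m+1}\Big/\binom dm,\qquad \eta_m=\binom{d-e}m\Big/\binom dm.
$$
We have $\beta\ge\bar b_e$. Apply Theorem~\ref{thm:general} with $w_e=1$ and all other weights zero. It shows that $\xi\ge\xi'$ and $\eta\le\eta'$ for some point $(\xi',\eta')$ in the convex hull of the origin and the points $(\xi_m,\eta_m)$, $0\le m\le k-1$. Let $\Phi$ be the piecewise linear function through the origin and the points with $m\le m^*$. It remains to check that $\Phi$ is concave and nondecreasing, and that $\eta_m\le\Phi(\xi_m)$ for $m>m^*$.

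Put $\sigma_m=\eta_m/\xi_m$. For $1\le m\le k-1$ a direct calculation gives
$$
\xi_{m-1}-\xi_m=\xi_{m-1}\frac{m(d-k)+d+1}{(m+1)(d-m+1)},\qquad \eta_{m-1}-\eta_m=\eta_{m-1}\frac e{d-m+1},
$$
and
\begin{equation}\label{eq:sigma}
\sigma_m-\sigma_{m-1}=\sigma_{m-1}\frac{k+1-(m+1)(e-r+1)}{m(k-m)}.
\end{equation}
Thus $\xi_m$ is strictly decreasing in $m$, while $\sigma_m$ is nondecreasing for $m\le m^*$ and nonincreasing for $m\ge m^*$. The segment between the points $m-1$ and $m$ has slope
$$
\sigma_{m-1}\,\frac{e(m+1)}{m(d-k)+d+1},
$$
which is nonnegative and nondecreasing in $m$ for $1\le m\le m^*$. If $m^*\ge1$, its value at $m=m^*$ is at most $\sigma_{m^*}$, because $\sigma_{m^*-1}\le\sigma_{m^*}$. Since $\sigma_{m^*}$ is the slope of $\Phi$ at the origin, $\Phi$ is concave and nondecreasing. Finally, for $m>m^*$ we have $\xi_m<\xi_{m^*}$, and so $\eta_m\le\sigma_{m^*}\xi_m=\Phi(\xi_m)$.
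\end{proof}

As the largest branch grows, the corner points disappear one by one, starting from the MSR end. Once $e\ge d-(k-1)/2$ we have $\beta^*=M/k$, and no tradeoff is left. For $d=k+1$ the only tree not covered by the theorem is the star, which is treated in \cite{Tian26b}.

\subsection{Total bandwidth for $d>k$}

With unit prices, the weights are unimodal from $r$ whenever the branches of the tree are paths, because $w_e$ is then nonincreasing. This includes repair on a ring.

\begin{corollary}\label{cor:total}
Let the weights be unimodal from $r$. Let $\underline\gamma(l,M)$ be the minimum of the right side of the last inequality in \eqref{eq:general} over all nonnegative $\lambda$ that satisfy the first two relations there. Then
$$
\underline\gamma(l,M)\le\gamma^*(l,M)\le\underline\gamma(l,M)+l\sum_{e<r}w_e.
$$
The lower bound is attained if $w_e=0$ for all $e<r$, and also if the minimum is attained with $\lambda_*=0$.
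\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:general}. Take a rational minimizer, with $\lambda_*=0$ if there is such a minimizer. Use the codes $\cD_m$ in the proportions $\lambda_m$ and a Reed--Solomon code in the proportion $\lambda_*\le l$. The latter has total bandwidth at most $\sum_ew_e$, so the cost exceeds $\underline\gamma$ by at most $\lambda_*\sum_{e<r}w_e$.
\end{proof}

\begin{example}
On a ring with $d=8$ the repair tree consists of two paths of four helpers, so $w_1=\dots=w_4=2$. For $k=7$ and $m=1,\dots,6$ the triples $(l_m,M_m,\gamma_m)$ are
$$
(8,35,20),\ (28,161,120),\ (56,357,310),\ (70,469,448),\ (56,385,392),\ (28,195,208).
$$
The coefficients $\lambda_0$ and $\lambda_*$ correspond to $(1,0,0)$ and $(1,7,6)$. All eight triples satisfy $77\gamma\ge100M-245l$, with equality for $m=1,2$. Hence $\gamma^*=(100M-245l)/77$ for $35/8\le M/l\le23/4$.
\end{example}

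\section{Comparison with Moulin Codes}\label{sec:moulin}

By \cite[Thm.~2]{DLW21}, the Moulin code of mode $m$, $1\le m\le k$, is a linear $(n,k,d)$ code with
\begin{equation}\label{eq:moulin}
l=\sum_{p=0}^m(d-k)^p\binom k{m-p},\qquad M=kl-\binom k{m+1}.
\end{equation}
(In \cite{DLW21,PB2} the parameter is $s=m+1$.) The modes $1$ and $k$ give the MBR and MSR points. To rule out all repair protocols, including nonlinear ones and those tailored to the placement, we use the following fact. It is proved in the appendix. The file is taken uniformly at random, and entropy is measured in symbols of $F$.

\begin{lemma}\label{lem:moulin}
For the Moulin code of mode $m$, any set $B$ of at most $k-1$ nodes and any $f\notin B$,
$$
H(C_f\,|\,C_B)=l-\binom{|B|}m.
$$
\end{lemma}

\begin{theorem}\label{thm:moulin}
Let $d>k$, suppose that the largest branch of the repair tree has $e\ge r$ vertices, and let $m^*$ be as in Theorem~\ref{thm:capacity}. Let $2\le m\le k-1$ and $m\notin\{m^*-1,m^*\}$. Then every protocol that repairs the Moulin code of mode $m$ along the tree needs link capacity strictly greater than $\beta^*(l,M)$, where $l$ and $M$ are given by \eqref{eq:moulin}.
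\end{theorem}
\begin{proof}
Let $E$ be the largest branch. The messages on the edge that joins it to the root, together with $C_{D\setminus E}$, determine $C_f$. Since $d-e\le k-1$, Lemma~\ref{lem:moulin} shows that this edge carries at least $l-\binom{d-e}m$ symbols. In the notation of the proof of Theorem~\ref{thm:capacity}, the code therefore has
$$
\xi=\theta\xi_m,\qquad\eta\le\theta\eta_m,\qquad\text{where }\theta=\binom dm\Big/l.
$$
Comparing \eqref{eq:moulin} with the identity $\binom dm=\sum_p\binom{d-k}p\binom k{m-p}$, in which the term $p=2$ is strictly smaller, we see that $\theta<1$.

Suppose that $\Phi(\theta\xi_m)\le\theta\eta_m$. The function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi(\xi_m)\ge\eta_m$. Hence it is linear on $[0,\xi_m]$ with slope $\sigma_m$, which means that $\sigma_m=\sigma_{m^*}$. By \eqref{eq:sigma} this is possible only for $m\in\{m^*-1,m^*\}$. Therefore $\eta<\Phi(\xi)$, as claimed.
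\end{proof}

The proof shows where the loss comes from. The codes $\cD_m$ and the Moulin code of mode $m$ have the same deficiency $kl-M$, and a group of $e\ge r$ helpers can save at best the same number of symbols in both. The Moulin code uses larger nodes, which lets it reduce what a single helper sends relative to $l$. For large groups of helpers these extra symbols behave no better than an MDS code.

\begin{example}
Take the tree of Example~\ref{ex:kd} with $k=5$. Then $e=3$, $r=2$ and $m^*=2$, and Theorem~\ref{thm:capacity} gives
$$
\beta^*(l,M)=\max\Big\{\frac{3M}{20},\ \frac{3M-5l}{10}\Big\}.
$$
The Moulin code considered on this tree in \cite{PB2} has $m=3$, $l=26$ and $M=125$. The procedure given there sends $26$ symbols on the edges at the root, and no protocol can send fewer than $25$. On the other hand, $\beta^*(26,125)=24.5$.
\end{example}

\begin{example}
The loss can be a constant fraction. Fix $e=r\ge2$, put $\epsilon=(1-1/r)^r$, and let $k\to\infty$. If $m/k\to p<1/r$, then \eqref{eq:moulin} gives $l/\binom km\to(1-p)/(1-rp)$. The Moulin code thus has $\xi\to1/p-r$ and $\beta/l\ge rp-o(1)$. The codes $\cD_{m'}$ with $m'/k\to1/r$ have $\xi\to r\epsilon$ and $\beta/l\to1-\epsilon$. The two limits of $\xi$ agree if $rp=1/(1+\epsilon)$, and all slopes of $\Phi$ lie in $[0,1]$. So for this $p$ the optimal capacity is at most $1-\epsilon^2+o(1)$ times that of the Moulin code. For large $r$ this is a saving of more than $13\%$.
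\end{example}

\section{Concluding remarks}

Two parts of the linear problem remain open for $d>k$. The first is the link capacity when the largest branch has $e$ vertices with $1<e<d-k+1$. This range lies between the star, where Moulin codes are optimal, and the range of Theorem~\ref{thm:capacity}, where the codes $\cD_m$ take over. The total bandwidth for $d>k$ is unresolved largely for the same reason, since every tree has leaves. The second is whether Theorem~\ref{thm:general} holds without unimodality. Theorem~\ref{thm:kd} shows that it does for $k=d$, but the two proofs use the degrees attached to different families of subspaces, and we do not know how to combine them.

One can also relax the model. If the repair rule may depend on the placement, then distant helpers can be asked for less data or left out, as in \cite{PB3}, and the bounds of Sec.~\ref{sec:bounds} no longer apply. It would also be interesting to know whether the conditional copying argument of \cite{Tian26a} leads to a version of Theorem~\ref{thm:kd} for nonlinear codes.

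\appendix[Proof of Lemma \ref{lem:moulin}]

We recall the construction from \cite{DLW21}; see also \cite[Sec.~III]{PB2}. Write $U=V\oplus W$ with $\dim V=d-k$ and $\dim W=k$. Choose $u_1,\dots,u_n\in U$ so that any $d$ of them span $U$ and any $k$ of their projections $\bar u_i\in W$ span $W$. The file is a linear functional $\phi$ on $\bigoplus_{p=0}^mT^pV\otimes U\otimes\Lambda^{m-p}W$, where $T^pV$ is the $p$th tensor power. Node $i$ stores the restriction of $\phi$ to $\bigoplus_pT^pV\otimes u_i\otimes\Lambda^{m-p}W$. The functional is subject to the parity checks
\begin{equation}\label{eq:checks}
\phi(\omega)=\phi(\nabla\omega)\qquad\text{for all }\omega\in T^pV\otimes\Lambda^{m+1-p}W,\quad 0\le p\le m+1.
\end{equation}
On the left, the last factor $V$ of $\omega$ is regarded as a subspace of $U$. On the right, $\nabla$ acts on the exterior factor. The left side is read as zero for $p=0$, and the right side is read as zero for $p=m+1$.

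Let $S$ be a set of $m+1$ nodes. Applying $\nabla$ to the exterior factor $p$ times turns $u_S$ into an element of $T^pU\otimes\Lambda^{m+1-p}U$. Let $\omega_p\in T^pV\otimes\Lambda^{m+1-p}W$ be its projection, $0\le p\le m+1$. For $0\le p\le m$, let $\tau_p\in T^pV\otimes U\otimes\Lambda^{m-p}W$ be obtained by applying $\nabla$ to $u_S$ a total of $p+1$ times and projecting all the factors except the $(p+1)$st. Splitting that factor along $V\oplus W$ gives $\tau_p=\omega_{p+1}+\nabla\omega_p$. By \eqref{eq:checks} the alternating sum telescopes:
$$
\sum_{p=0}^m(-1)^p\phi(\tau_p)=0.
$$
Every term of $\tau_p$ has one of the vectors $u_i$, $i\in S$, in the $(p+1)$st factor. So this identity is a parity check $c_S$ on the symbols of the nodes in $S$. The part of $c_S$ at node $i\in S$ with $p=0$ is $\pm u_i\otimes\bar u_{S\setminus\{i\}}$.

Let $J$ be a set of $k$ nodes. The vectors $\bar u_j$, $j\in J$, form a basis of $W$. Hence, for fixed $i$, the components at node $i$ of the checks $c_S$ with $i\in S\subset J$ are linearly independent. It follows that a combination $\sum_{S\subset J}a_Sc_S$ vanishes at node $i$ if and only if $a_S=0$ for all $S\ni i$. In particular, the checks $c_S$, $S\subset J$, are independent. Their number is $\binom k{m+1}=kl-M$, so they form a basis of the space of checks supported on $J$. For $I\subset J$, the checks supported on $I$ are therefore spanned by the $c_S$ with $S\subset I$, and
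$$
H(C_I)=|I|\,l-\binom{|I|}{m+1}.
$$
Taking $I=B\cup\{f\}$ and $I=B$ and subtracting proves the lemma.\qed

\end{document}
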